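\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Sharp Convergence Rates for Neural-Network Estimation\\ with Current-Status Data and Latent Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With current-status data, all that is known about an event time is whether it precedes a single examination. Wu and Zhou (2026) bounded the error of a neural-network sieve maximum likelihood estimator of the conditional distribution function, assuming H\"older smoothness $\beta$ jointly in time and $d-1$ covariates. We treat a larger family: arbitrary mixtures of components with smoothness $\alpha\ge0$ in time and $\beta$ in the covariates, each shifted in time by its own $\beta$-smooth function. One penalized network estimator attains the minimax rate for all $(\alpha,\beta)$, with no logarithmic loss except possibly on one critical curve. The rate is $o(n^{-1/4})$ exactly when $1/\max(\alpha,1)+(d-1)/\beta<2$, which allows discontinuous distribution functions. Under the hypotheses of Wu and Zhou, their logarithmic factor disappears if $\beta\ge1$, and their exponent $\beta/(2\beta+d)$ improves to $\beta/(3\beta+d-1)$ if $\beta<1$.
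\end{abstract}

\section{Introduction}

In a current-status study each subject is seen once, and the record shows only whether the event of interest has already happened \citep{sun}. Write $Y$ for the event time, $Z$ for the time of the visit, and $X$ for a covariate vector of dimension $p=d-1\ge1$. The response is $B=\mathbf 1(Y<Z)$, and the object to be estimated is
\[
g_0(z,x)=P(Y<z\mid X=x).
\]

\citet{wz} estimate $g_0$ by maximizing the Bernoulli likelihood over rectified linear unit (ReLU) networks. For $g_0$ bounded away from $0$ and $1$ and $\beta$-H\"older in $(z,x)$, they use the approximation theory of \citet{sh} to prove the $L_2$ rate
\begin{equation}\label{eq:wz}
n^{-\beta/(2\beta+d)}(\log n)^{4\beta/(2\beta+d)}.
\end{equation}
This is $o(n^{-1/4})$, the order commonly required for subsequent inference, when $\beta>d/2$.

A conditional distribution function has more structure than this analysis uses, and it may be much less smooth. Without covariates, monotonicity already gives the rate $n^{-1/3}$ \citep{gw}. With covariates, it is natural to assume only that each subject's event time responds smoothly to them. That is, $Y=\phi(X,U)$, where the unobserved $U$ is independent of $X$ and has arbitrary dimension, and the functions $\phi(\cdot,u)$ lie in a $\beta$-H\"older ball. Then $g_0$ need not be continuous. We introduce a scale of classes containing both this model and that of Wu and Zhou, find its minimax exponent, and show that a network estimator attains it adaptively. In the model $Y=\phi(X,U)$ with $\beta>p$, for instance, we obtain the rate
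\[
n^{-(d+1-p/\beta)/(4d+2-2p/\beta)}=o(n^{-1/4}).
\]

Several neighboring results are known. For Gaussian regression on H\"older balls, \citet{nagler} removed the logarithmic factors from network rates, extending \citet{ou}. Probabilities near $0$ and $1$ are treated by \citet{bos} and \citet{yara}. \citet{plancade} found anisotropic minimax rates for current-status data with one covariate. \citet{suzuki} and \citet{yang} give network rates for anisotropic classes and their compositions, and the rate for a single smooth jump boundary is classical \citep{kt}. These results do not determine the rate for a mixture of infinitely many components that are smooth in different directions. General entropy bounds for convex hulls \citep{ckp} do apply to such mixtures, but they cannot improve on $n^{-1/4}$ by more than a logarithmic factor. Sharp exponents are known for convex hulls of finitely parameterized families such as half-spaces \citep{makovoz,sx}, and the rate displayed above tends to the half-space rate as $\beta\to\infty$. To our knowledge, the mixture rate for finite $\beta$ and its lower bound are new.

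The proofs use several existing ideas. We sample from the mixture as in Maurey's argument \citep{barron}, in the multilevel form of \citet{giles}, after subtracting a coarse approximation as do \citet{makovoz} and \citet{sx}. Repeated blocks of a table are stored only once, as in the caching construction of \citet{yarotsky}. The perturbations in the lower bound are modeled on curvelets \citep{cd}.

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:rate} gives the convergence-rate theorem and its proof, and Section~\ref{sec:lower} gives the lower bounds.

\section{Penalized Neural-Network Estimation from Current-Status Data}\label{sec:method}

Let $O_1,\dots,O_n$ be independent copies of $O=(B,Z,X)$, with $W=(Z,X)\in[0,1]^d$. Assume that $Y$ and $Z$ are independent given $X$, so that $P(B=1\mid W)=g_0(W)$. Errors are measured by $\|f\|^2=Ef(W)^2$.

Fix $\epsilon,\tau\in[0,1/2)$, not both zero, and put $T(y)=\tau+(1-2\tau)y$. Define
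\[
m_g(O)=T(B)\log T(g(W))+\{1-T(B)\}\log\{1-T(g(W))\},
\]
\[
M(g)=Em_g(O),\qquad M_n(g)=\frac1n\sum_{i=1}^n m_g(O_i).
\]
We shall assume $\epsilon\le g_0\le1-\epsilon$. The choice $\tau=0<\epsilon$ gives the ordinary log-likelihood. The choice $\epsilon=0<\tau$ gives its label-smoothed version, and it allows $g_0$ to reach $0$ and $1$.

Let $\mathcal H_n(L,S)$ be the class of real-valued ReLU networks with at most $L$ affine layers, at most $S$ units in each hidden layer, and at most $S$ nonzero weights (biases included), all bounded by $n^L$ in absolute value. Set
\[
g_h=\min\{\max(h,\epsilon),1-\epsilon\},\qquad
\mathcal G_n(L,S)=\{g_h:h\in\mathcal H_n(L,S)\}.
\]
The estimator $\widehat g_n$ is a measurable maximizer of
\[
M_n(g)-\operatorname{pen}(L,S),\qquad \operatorname{pen}(L,S)=\lambda\,\frac{SL^2\log n}{n},
\]
over $1\le L,S\le n$ and $g\in\mathcal G_n(L,S)$. It uses no knowledge of the smoothness or structure of $g_0$.

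\section{Convergence Rate}\label{sec:rate}

For $\gamma>0$, let $\mathcal C^\gamma(R)$ contain the functions whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $R$, those of the highest order being H\"older with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $R$ for the maximum norm. Let $\mathcal C^0(R)$ contain all functions bounded by $R$.

Fix $\alpha\ge0$, $\beta>0$ and $R\ge1$. A \emph{profile} is a function $G$ on $\mathbb R\times[0,1]^p$ such that
\[
G(\cdot,x)\in\mathcal C^\alpha(R)\ \text{ for all }x,\qquad
G(t,\cdot)\in\mathcal C^\beta(R)\ \text{ for all }t,
\]
and which is nondecreasing in $t$ if $\alpha<1$. Let $\mathcal M=\mathcal M(\alpha,\beta,R)$ consist of the conditional distribution functions that can be written on $[0,1]^d$ as
\begin{equation}\label{eq:model}
g(z,x)=\int G_u(z-\phi_u(x),x)\,\pi(du).
\end{equation}
Here $\pi$ is a probability measure on an arbitrary space, each $G_u$ is a profile, each $\phi_u$ belongs to $\mathcal C^\beta(R)$, and both are jointly measurable in $u$ and their arguments. Let $\mathcal M_0$ be the subclass with a single profile and no shift, so that $g=G$.

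A proportional hazards model with an arbitrary baseline and a $\beta$-smooth log relative risk belongs to $\mathcal M_0$ with $\alpha=0$. The model $Y=\phi(X,U)$ belongs to $\mathcal M$ with $\alpha=0$ and $G_u(t,x)=\mathbf 1(t>0)$. Adding to $Y$ an independent error with an $\alpha$-smooth distribution function gives examples for every $\alpha$.

Put $a=\max(\alpha,1)$ and $\rho=p/\beta$, and define
\[
V_0=\frac1a+\rho,\qquad
V=\max\Big\{V_0,\frac{2\rho}{1+\alpha}\Big\},\qquad
D=\frac1a+\frac{p}{\min(a,\beta)},
\]
\[
\nu=\begin{cases}V,&V\ge2,\\[2pt] \dfrac{2D}{D+2-V},&V<2.\end{cases}
\]
Note that $D\ge V_0$, and that $V=V_0$ whenever $\alpha\ge1$ or $V_0\le2$.

\begin{thm}\label{thm:upper}
Let $\lambda\ge\lambda_0$, a constant depending only on $(\epsilon,\tau)$, and suppose that $\epsilon\le g_0\le1-\epsilon$. If $\alpha<1$, suppose also that $Z$ has a conditional density given $X$ that is bounded by $R$. The law of $W$ is otherwise arbitrary.
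\begin{enumerate}
\item[(i)] If $g_0\in\mathcal M$, then
\[
E\|\widehat g_n-g_0\|^2\le
\begin{cases}
Cn^{-1/2}\log n,&\text{if $V=2$ and $\alpha<\beta$},\\
Cn^{-2/(2+\nu)},&\text{otherwise}.
\end{cases}
\]
\item[(ii)] If $g_0\in\mathcal M_0$, then $E\|\widehat g_n-g_0\|^2\le Cn^{-2/(2+V_0)}$. For $0<\alpha<1$, the density condition can be dropped if $n$ is replaced by $n/\log n$ in this bound.
\end{enumerate}
Here $n\ge2$, and $C$ depends only on $(\alpha,\beta,d,R,\epsilon,\tau,\lambda)$. In particular,
\[
\|\widehat g_n-g_0\|=o_p(n^{-1/4})\qquad\text{whenever}\qquad
\frac1{\max(\alpha,1)}+\frac{d-1}{\beta}<2 .
\]
\end{thm}

Theorem~\ref{thm:lower} shows that all these powers of $n$ are optimal, so the last condition cannot be weakened. We do not know whether the two logarithmic factors in Theorem~\ref{thm:upper} are needed.

A $\beta$-H\"older conditional distribution function belongs to $\mathcal M_0$ with $\alpha=\beta$ and some $R$. To see this, extend it as a constant in time on either side of $[0,1]$ if $\beta<1$, and use a standard H\"older extension otherwise. Part (ii) therefore improves \eqref{eq:wz} for every $\beta$.

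\begin{cor}
Under the hypotheses of Theorem 1 of \citet{wz}, and with $\tau=0$,
\[
\|\widehat g_n-g_0\|=
\begin{cases}
O_p\{n^{-\beta/(2\beta+d)}\},&\beta\ge1,\\
O_p\{(n/\log n)^{-\beta/(3\beta+d-1)}\},&\beta<1.
\end{cases}
\]
The logarithm can be omitted if $Z$ has a bounded conditional density.
\end{cor}

For another comparison, take $1\le\alpha<\beta$ and $V<2$. A member of $\mathcal M$ need not have more than $\alpha$ derivatives, yet part (i) gives the rate $n^{-s/(2s+d)}$ with
\[
s=\alpha+\frac{d-1}{2}\Big(1-\frac\alpha\beta\Big).
\]
With four covariates, $\alpha=1$ and $\beta=8$, this is $n^{-11/42}$. The exponent in \eqref{eq:wz} for one derivative is $1/7$.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Since the loss is at most one, we may assume that $n$ is large. In each case write the asserted bound as $C\delta_n^2$.

\paragraph{Step 1: the criterion.}
The values $T(g(w))$ and $T(g_0(w))$ lie in a fixed compact subinterval of $(0,1)$, and $E\{T(B)\mid W\}=T(g_0(W))$. Thus $M(g_0)-M(g)$ is an average of Bernoulli Kullback--Leibler divergences, and
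\begin{equation}\label{eq:curv}
|m_g(O)-m_{g'}(O)|\lesssim|g(W)-g'(W)|,\qquad M(g_0)-M(g)\asymp\|g-g_0\|^2
\end{equation}
for $g,g'$ with values in $[\epsilon,1-\epsilon]$. The constants depend only on $(\epsilon,\tau)$.

In Steps 2--6 we construct $g_n^*\in\mathcal G_n(L,S)$ with
\begin{equation}\label{eq:goal}
\|g_n^*-g_0\|\lesssim\delta_n,\qquad L=O(1),\qquad S\log n\lesssim n\delta_n^2 .
\end{equation}
Step 7 turns this into the risk bound.

\paragraph{Step 2: exact computation by networks.}
A \emph{word} is a number $k/m$ with integers $|k|,m\le n^{O(1)}$, where $m$ is fixed when the network is built. A word-valued function of words has \emph{cost} $c$ if it is computed exactly by a network of depth $O(1)$ with $O(c/\log n)$ nonzero weights, all of magnitude $n^{O(1)}$.

Costs add under linear combination and composition, because values can be passed between layers as $y=y_+-(-y)_+$. Below, compositions are nested only a bounded number of times, and we divide only by powers of two and by fixed integers. Hence depths stay bounded and words remain words.

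We write $\omega=n^\kappa(\log n)^{O(1)}$, where the logarithmic power may change from line to line. The constant $\kappa>0$ will be taken small, depending on $(\alpha,\beta,d)$. In particular, $\omega=o(n\delta_n^2)$.

\begin{lem}\label{lem:table}
(a) The product of two words and the integer part of a word have cost $\omega$. For $m\le n^{O(1)}$, a network of the same size returns $\lfloor y\rfloor$ for all real $|y|\le n^{O(1)}$ with fractional part at most $1-1/m$.

(b) Let $F$ be a table of $\Lambda\le n^{O(1)}$ integers of magnitude $n^{O(1)}$. Suppose that it is divided into $N$ runs of equal consecutive entries, and that the $N$ run values have mean absolute value at most $A$. Then the map from position to entry has cost $N\log\{2(1+A)\Lambda/N\}+\omega$.
\end{lem}

\begin{proof}
A continuous piecewise linear function with $N$ breakpoints is a network with one hidden layer and $O(N)$ weights.

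(a) Let $Q=\lceil n^\kappa\rceil$. After adding an integer, $0\le y<Q^r$ with $r=O(1)$. The leading digit $\lfloor y/Q^{r-1}\rfloor$ has fewer than $Q$ jumps, all at integers. Replace each jump by a ramp of width $1/m$ on its left. This computes the digit for the stated $y$. Subtracting its contribution and repeating gives all base-$Q$ digits of $\lfloor y\rfloor$.

After scaling and adding offsets, a product of words reduces to a product of nonnegative integers. This is a linear combination of digit products $uv=\{(u+v)^2-u^2-v^2\}/2$. Squaring on $\{0,\dots,2Q\}$ needs $O(Q)$ breakpoints.

(b) Give a run of length $l$ and value $v$ the score $\log\{2l(1+|v|)\}$. By Jensen's inequality the total score is at most $H=N\log\{2(1+A)\Lambda/N\}$. Put $t=(\kappa/3)\log n$. Working from the left, group the runs into blocks, each of which is either one run of score above $t$ or a maximal string of total score at most $t$. Two adjacent blocks together score more than $t$, so there are at most $2H/t+1$ blocks.

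Since $\sum_{l\ge1}\sum_{v\in\mathbb Z}\{2l(1+|v|)\}^{-3}<1/2$, the sum of $e^{-3\,\mathrm{score}}$ over all nonempty strings is less than one. Hence at most $e^{3t}=n^\kappa$ strings have score at most $t$, and each has $O(\log n)$ runs. Write each distinct block once in a second table $F_2$. Then $F=F_2\circ F_1$, where $F_1$ is a translation on each block. The linear interpolants of $F_1$ and $F_2$ have $O(H/\log n+n^\kappa\log n)$ breakpoints.
\end{proof}

\paragraph{Step 3: interpolation.}
Take a fixed half-open box with integer corners, and a number $\gamma_l>0$ for each coordinate $l$. Put $D'=\sum_l1/\gamma_l$. The cells of level $j$ are the half-open dyadic boxes with sides $2^{-\lceil j/\gamma_l\rceil}$. Let $q$ be a large fixed power of two. On each cell, let $I_jf$ be the polynomial of degree less than $q$ in each variable that interpolates $f$ at the tensor grid of nodes with relative positions $0,1/q,\dots,(q-1)/q$. Then:
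\begin{enumerate}
\item[(I1)] There are $\asymp2^{jD'}$ nodes, $I_{j+1}I_j=I_j$, and $\|I_jf\|_\infty\lesssim\max_{\text{nodes}}|f|$.
\item[(I2)] If the node values of $f$ have cost $c$, then $I_jf$ has cost $c+\omega$.
\item[(I3)] If $f$ is in $\mathcal C^{\gamma_l}(R)$ as a function of the $l$th variable, for every $l$, then $\|f-I_jf\|_\infty\lesssim2^{-j}$.
\end{enumerate}
For (I2), use Lemma~\ref{lem:table}(a) to locate the cell, obtain its boundedly many node values in parallel, and evaluate the Lagrange formula. For (I3), interpolate in one variable at a time and add the univariate errors. Properties (I1) and (I2) also hold for $q=1$, with the node displaced within the cell by a word depending on $j$.

The next lemma avoids storing $\log n$ digits at each node.

\begin{lem}\label{lem:multi}
Assume (I1) and (I2). Let $f=O(1)$, let $J=O(\log n)$, and fix $b>0$. For $0\le j<J$, let $\xi_j$ have cost $c_j$, and let $e_j$ be the mean of $|f-I_jf-\xi_j|$ over the nodes of level $j+1$. Then there is $\tilde f$ with $|\tilde f-I_Jf|\lesssim2^{-bJ}$ and cost
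\[
\sum_{j<J}\big\{c_j+2^{jD'}(J-j+2^{bj}e_j)\big\}+\omega .
\]
\end{lem}

\begin{proof}
By (I1), $I_Jf=I_0f+\sum_{j<J}I_{j+1}(f-I_jf)$. Let $[\,\cdot\,]_j$ denote rounding down to a multiple of $\eta_j=2^{-\lceil bJ\rceil-(J-j)}$, and set
\[
\tilde f=I_0[f]_0+\sum_{j<J}I_{j+1}\big(\xi_j+[f-I_jf-\xi_j]_j\big).
\]
The error is $O(\sum_j\eta_j)=O(2^{-bJ})$. In units of $\eta_j$, the rounded residuals form a table of $O(2^{jD'})$ integers with mean absolute value at most $1+e_j/\eta_j$. Apply Lemma~\ref{lem:table}(b) with runs of length one, noting that $\log(4+2e_j/\eta_j)\lesssim J-j+2^{bj}e_j$. Then apply (I2).
\end{proof}

Taking $\xi_j=0$ and $b=1$ gives, for $k=O(\log n)$,
\begin{equation}\label{eq:holder}
\begin{gathered}
\text{if $\|f-I_jf\|_\infty\lesssim2^{-j}$ for all $j$, then $f$ has an approximation}\\
\text{with uniform error $O(2^{-k})$ and cost $2^{kD'}+\omega$.}
\end{gathered}
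\end{equation}
In particular, every shift $\phi\in\mathcal C^\beta(R)$ has approximations $\phi^{[k]}$ with uniform error $O(2^{-k})$ and cost $2^{k\rho}+\omega$. All arguments $z-\phi^{[k]}(x)$ lie in a fixed bounded interval with integer endpoints, and profiles will be approximated only there.

\paragraph{Step 4: reduction to a grid.}
Let $k^*=\lceil2\log_2n\rceil$. Let $\eta\asymp n^{-C_0}$ be a power of two, and put $\Gamma=\{0,\eta,\dots,1-\eta\}^d$. We take $C_0$ so large that $\eta\le2^{-3k^*}$ and $\Gamma$ contains the nodes used in Step 6. For a possibly random function $e$ on $\Gamma$, define a norm by
\[
|e|_*^2=\max_{w}Ee(w)^2\quad(\alpha\ge1),\qquad
|e|_*^2=\max_x\ \eta\sum_zEe(z,x)^2\quad(\alpha<1).
\]

Round each coordinate by $\bar w_l=\eta\min\{\lfloor w_l/\eta+\theta\rfloor,\eta^{-1}-1\}$, so that $|\bar w_l-w_l|\le\eta$. Averaging over $\theta\in[0,1)$ shows that, for some $\theta$, all the $W_l/\eta+\theta$ have fractional part at most $1-1/n$ with probability at least $1-d/n$. On that event Lemma~\ref{lem:table}(a) computes $\bar W$ at cost $\omega$. Each value of $\bar Z$ comes from an interval of length at most $2\eta$. Hence, using the density condition when $\alpha<1$, we have $Ee(\bar W)^2\lesssim|e|_*^2$ for $e$ independent of $W$.

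Consider a component $f(z,x)=G(z-\phi(x),x)$, and put $\eta'=C\eta^{\min(\beta,1)}$. If $\alpha>0$, then $|f(w)-f(\bar w)|\lesssim(\eta')^{\min(\alpha,1)}$. If $\alpha=0$, then with $t=z-\phi(x)$,
\[
|f(w)-f(\bar w)|\le\eta'+G(t+\eta',x)-G(t-\eta',x),
\]
and the right side is bounded and has integral $O(\eta')$ in $z$. For large $C_0$, Jensen's inequality gives $E\{g_0(W)-g_0(\bar W)\}^2\lesssim1/n$ in both cases.

To prove \eqref{eq:goal}, it is therefore enough to construct a random function $\tilde g$ on $\Gamma$ with
\begin{equation}\label{eq:grid}
|\tilde g-g_0|_*\lesssim\delta_n\qquad\text{and expected cost }O(n\delta_n^2).
\end{equation}
Indeed, Markov's inequality then gives a realization for which the squared error at $\bar W$, averaged over $W$, and the cost are both at most three times their means. Compose it with the rounding network and clip to $[\epsilon,1-\epsilon]$. Clipping does not increase the error, and the exceptional event adds at most $d/n$ to its square. When $\alpha>0$ and the error in \eqref{eq:grid} is uniform on $\Gamma$, this argument does not need the density condition.

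\paragraph{Step 5: a single component.}

\begin{lem}\label{lem:single}
Let $f(z,x)=G(z-\phi(x),x)$ and $0\le k\le k^*$. There is $f_k$ with $|f_k-f|_*\lesssim2^{-k}$ and cost $2^{kV}+\omega$. If $\phi=0$, the cost is $2^{kV_0}+\omega$. If $\phi=0$ and $0<\alpha<1$, uniform error $O(2^{-k})$ can be achieved at cost $2^{kV_0}\log n+\omega$.
\end{lem}

\begin{proof}
If $\alpha\ge1$, apply (I3) and \eqref{eq:holder} to $G$ with $\gamma=(\alpha,\beta,\dots,\beta)$, and evaluate the result at $(z-\phi^{[k]}(x),x)$. The error is $O(2^{-k})$ because $G$ is Lipschitz in $t$.

Now let $\alpha<1$. In this proof $I_i$ interpolates in $x$ only, with all $\gamma_l=\beta$. Starting from $G^{[-1]}=0$, define for each $t$
\[
v_i=\lfloor2^iG\rfloor-\lfloor2^iG^{[i-1]}\rfloor,\qquad
\Delta_i=2^{-i}I_iv_i,\qquad G^{[i]}=G^{[i-1]}+\Delta_i .
\]
Then $G^{[i]}=I_iG^{[i]}$, and its node values are within $2^{-i}$ of those of $G$. By (I1) and (I3),
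\[
|G^{[i]}-G|\lesssim2^{-i},\qquad |v_i|\lesssim1,\qquad|\Delta_i|\lesssim2^{-i}.
\]

Fix a cell of level $i$. The values of $v_i$ at its nodes are determined by the numbers $\lfloor2^{i'}G(t,x')\rfloor$, where $i'\le i$ and $x'$ is a node of the level-$i'$ cell containing it. By monotonicity, each such number has $O(2^{i'})$ jumps as a function of $t$. So on this cell $\Delta_i$ is a step function of $t$, with a common set of $O(2^i)$ jump points.

For $k\ge i$, put $\Delta_{i,k}(t,x)=\Delta_i(2^{-k}\lfloor2^kt\rfloor,x)$. List the required values of $v_i$ node by node, in time order. The resulting table has length $\asymp2^{i\rho+k}$ and bounded entries, and it can be divided into $\asymp2^{i(1+\rho)}$ runs. By Lemma~\ref{lem:table},
\begin{equation}\label{eq:dcost}
\Delta_{i,k}\text{ has cost }2^{i(1+\rho)}(k-i+1)+\omega .
\end{equation}
Let $\varphi,\varphi'$ be any functions of $x$ with $|\varphi-\varphi'|\lesssim2^{-k}$, where $i\le k\le3k^*$. Then
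\begin{equation}\label{eq:derr}
\big|\Delta_{i,k}(z-\varphi'(x),x)-\Delta_i(z-\varphi(x),x)\big|_*\lesssim2^{-(i+k)/2}.
\end{equation}
Indeed, the difference is $O(2^{-i})$ and vanishes unless $z-\varphi(x)$ is within $O(2^{-k})$ of a jump point. For each $x$, this happens for a fraction $O(2^{i-k})$ of the grid values $z$.

With $l=\lceil2k/(1+\alpha)\rceil$, take
\[
f_k(z,x)=\sum_{i=0}^k\Delta_{i,3k-2i}(z-\phi^{[l]}(x),x).
\]
By \eqref{eq:dcost}, its cost is $2^{k(1+\rho)}+2^{l\rho}+\omega\lesssim2^{kV}+\omega$. By \eqref{eq:derr}, its distance from $G(z-\phi^{[l]}(x),x)$ is of order $2^{-k}+\sum_{i\le k}2^{-(3k-i)/2}\lesssim2^{-k}$. The remaining difference $|G(z-\phi^{[l]}(x),x)-f|$ is uniformly $O(2^{-l\alpha})$. By monotonicity and telescoping, its mean over $z$ is $O(2^{-l})$. Its norm is therefore $O(2^{-l(1+\alpha)/2})=O(2^{-k})$.

If $\phi=0$, omit $\phi^{[l]}$ and its cost. For the last assertion use $\sum_{i\le k}\Delta_{i,k'}$ with $k'=\lceil k/\alpha\rceil$. This equals $G^{[k]}(2^{-k'}\lfloor2^{k'}z\rfloor,x)$, which is uniformly within $O(2^{-k})$ of $G$, and \eqref{eq:dcost} gives its cost.
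\end{proof}

Choosing $2^{-k}\asymp\delta_n$ proves \eqref{eq:goal} for both assertions of part (ii).

\paragraph{Step 6: mixtures.}
Each approximation above depends on $u$ through finitely many values of $G_u$ and $\phi_u$, and is measurable in $u$. To \emph{sample a term $K$ times} means to average it over $K$ independent draws of $u$ from $\pi$, using fresh draws for each term.

\smallskip
\emph{The case $V>2$.} Choose $2^{-J}\asymp\delta_n$ and fix $2<b<V$. For $0\le k\le J$, sample $f_k-f_{k-1}$ a total of $K_k=2^{\lceil b(J-k)\rceil}$ times, where $f_{-1}=0$. Let $\tilde g$ be the sum of these averages. Its bias has norm $O(2^{-J})$, and its centered part has squared norm of order $\sum_k4^{-k}/K_k\lesssim4^{-J}$. Its cost is
\[
\sum_{k\le J}K_k(2^{kV}+\omega)\lesssim2^{JV}+2^{Jb}\omega\lesssim n\delta_n^2
\]
for small $\kappa$. This proves \eqref{eq:grid}.

\smallskip
\emph{The case $V\le2$.} Here we interpolate $g_0$ and sample only the interpolation residual. The operators $I_j$ now act on $[0,1)^d$, and in both of the following constructions $D'=D$.

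If $\alpha\ge1$, take $\gamma=(\alpha,\min(\alpha,\beta),\dots,\min(\alpha,\beta))$. We claim that every component satisfies
\begin{equation}\label{eq:lin}
\|f-I_jf\|_\infty\lesssim2^{-j}.
\end{equation}
On a cell, $\phi$ is within $O(2^{-j})$ of a Taylor polynomial $\varphi$, and $z-\varphi(x)$ ranges over an interval of length $O(2^{-j/\alpha})$. On the product of this interval and the $x$-side of the cell, $G$ is within $O(2^{-j})$ of a polynomial $Q$, by the argument for (I3). Since $G$ is Lipschitz in $t$, the component $f$ is within $O(2^{-j})$ of $Q(z-\varphi(x),x)$. The degree of this polynomial depends only on $(\alpha,\beta,d)$. For large $q$ it is reproduced by $I_j$, and \eqref{eq:lin} follows from (I1).

If $\alpha<1$, then $V=1+\rho$ and $\beta\ge p\ge1$. Take cubes of side $2^{-j}$ and $q=1$. Place the node at the lower corner of the cube, displaced in the $z$-direction by $\theta_j$. The $\theta_j$ are uniform on $\eta\mathbb Z\cap[0,2^{-j})$, and are independent of each other and of all draws from $\pi$.

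In both constructions, $|I_je|_*\lesssim|e|_*$ for nonrandom $e$. This follows from (I1) in the first and from averaging over $\theta_j$ in the second.

\begin{lem}\label{lem:mc}
Put $\Sigma_j=2^{-j(1-V/2)}$ if $V<2$, and $\Sigma_j=\log n$ if $V=2$. For $2^j\le\sqrt n$ and $1\le N\le n$, there is a random $\xi$, depending only on draws from $\pi$ and (if $\alpha<1$) on $\theta_j$, with
\[
|g_0-I_jg_0-\xi|_*\lesssim\Sigma_j/\sqrt N\qquad\text{and cost }N(1+2^{-j\rho}\omega).
\]
\end{lem}

\begin{proof}
We first write $(1-I_j)f$, for each component $f$, as a sum of terms $\psi_\ell$ and a remainder of norm $O(1/n)$. The term $\psi_\ell$ will have norm $O(\sigma_\ell)$ and cost $c_\ell+\omega$, where $\sigma_\ell$ and $c_\ell$ do not depend on $u$.

If $\alpha\ge1$, the index is $\ell=k$ with $j\le k\le k^*$. The terms are $(1-I_j)f_j$ and, for $k>j$, $(1-I_j)(f_k-f_{k-1})$. By Lemma~\ref{lem:single}, (I2) and \eqref{eq:lin}, we may take $\sigma_\ell=2^{-k}$ and $c_\ell=2^{kV}$.

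If $\alpha<1$, put
\[
F_i=\Delta_i(z-\phi(x),x),\qquad F_{i,k}=\Delta_{i,k}(z-\phi^{[k]}(x),x).
\]
The index is $\ell=(i,k)$ with $i\ge0$ and $\max(i,j)\le k\le k^*$. The term is $(1-I_j)F_{i,k}$ if $k=\max(i,j)$, and $(1-I_j)(F_{i,k}-F_{i,k-1})$ otherwise. By \eqref{eq:derr}, the remainder has norm $O(2^{-k^*/2})=O(1/n)$. We may take
\[
\sigma_\ell=2^{-(i+k)/2},\qquad c_\ell=2^{i(1+\rho)}(k-i+1)+2^{k\rho}.
\]
The cost follows from \eqref{eq:dcost} and (I2). The norm bound follows from \eqref{eq:derr} when $k>\max(i,j)$, and from $|\Delta_i|\lesssim2^{-i}$ when $k=i$. When $k=j>i$, it suffices by \eqref{eq:derr} to bound $(1-I_j)F_i$. Since $\beta\ge1$, the $x$-side of each cube lies in a single polynomial piece of $\Delta_i$. There the $x$-gradient of $\Delta_i$ is $O(2^{-i}2^{i/\beta})=O(1)$, and $z-\phi(x)$ varies by $O(2^{-j})$ on the cube. So $(1-I_j)F_i=O(2^{-j})$ unless $z-\phi(x)$ is within $O(2^{-j})$ of a jump point. For each $x$, this exception concerns a fraction $O(2^{i-j})$ of the values $z$, and there the function is $O(2^{-i})$. Its squared norm is therefore $O(2^{-i-j})$, as required.

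Put $r=0$ if $\alpha\ge1$, and $r=\min(i,k-i)$ if $\alpha<1$. In the second case,
\[
\sigma_\ell^2c_\ell=2^{-k(1-\rho)}\big\{2^{-(k-i)\rho}(k-i+1)+2^{-i}\big\}.
\]
At most two indices share the same $(k,r)$. Thus in both cases
\begin{equation}\label{eq:sum}
\sigma_\ell\sqrt{c_\ell}\lesssim2^{-k(1-V/2)}2^{-r\rho/4},\qquad
\sum_\ell\sigma_\ell\sqrt{c_\ell}\lesssim\Sigma_j,\qquad c_\ell\ge2^{j\rho}.
\end{equation}

Let $K_\ell^*=N\sigma_\ell/(\Sigma_j\sqrt{c_\ell})$. Discard the terms with $K_\ell^*<1$. Sample every other term $K_\ell$ times, where $K_\ell$ is the largest power of two not exceeding $K^*_\ell$. Let $\xi$ be the sum of the averages. By \eqref{eq:sum}, $\sum K_\ell c_\ell\lesssim N$ and $\sum K_\ell\lesssim2^{-j\rho}N$, which gives the cost. Given the nodes, the averages are independent and unbiased, so their total sampling error has squared norm of order
\[
\sum_\ell\sigma_\ell^2/K_\ell\lesssim\Sigma_j^2/N .
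\]
A discarded term satisfies
\[
\sigma_\ell^2<\Sigma_j\sigma_\ell\sqrt{c_\ell}/N\lesssim2^{-r\rho/4}\Sigma_j^2/N .
\]
For each $r$, the numbers $\sigma_\ell$ belong to at most two geometric sequences with ratio at most $2^{-1/2}$. Summing along these sequences and then over $r$ shows that the discarded terms have total norm $O(\Sigma_j/\sqrt N)$. Finally, the remainder satisfies $1/n\le\Sigma_j/\sqrt N$.
\end{proof}

Suppose that $V<2$. Put $b=(D+2-V)/2=D/\nu\ge1$, and let $J$ be the largest integer with $2^{-bJ}\ge\delta_n$. Then $2^J\le\sqrt n$ and $2^{JD}\asymp n\delta_n^2$. For each $j\le J$, Lemma~\ref{lem:mc} with $N=2^{jD}$ gives $\xi_j$ with
\[
|g_0-I_jg_0-\xi_j|_*\lesssim2^{-bj}.
\]
Apply Lemma~\ref{lem:multi} to $f=g_0$, for each realization of the nodes and the $\xi_j$. We have $Ee_j\lesssim2^{-bj}$. This is immediate if $\alpha\ge1$. If $\alpha<1$, it holds because $\theta_{j+1}$ is independent of $(\theta_j,\xi_j)$, and averaging over it turns the mean over the $z$-coordinates of the nodes into the mean over all grid values $z$. Therefore $\tilde g=\tilde f+\xi_J$ satisfies $|\tilde g-g_0|_*\lesssim2^{-bJ}\lesssim\delta_n$. Since $D>\rho$, its expected cost is of order
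\[
\sum_{j\le J}2^{jD}(1+J-j+2^{-j\rho}\omega)\lesssim2^{JD}(1+2^{-J\rho}\omega)\lesssim n\delta_n^2
\]
for small $\kappa$.

Suppose next that $V=2$ and $\alpha\ge\beta$. Then $\alpha\ge1$, since $\alpha<1$ would force $\beta=p\ge1$. Hence $D=2$. Integrating \eqref{eq:lin} over $u$ and applying \eqref{eq:holder} with $2^{-k}\asymp n^{-1/4}$ gives \eqref{eq:grid}.

Finally, suppose that $V=2$ and $\alpha<\beta$. Choose $2^{jD}\asymp n^{1/4}$. Store the node values of $g_0$ to accuracy $2^{-k^*}$, which approximates $I_jg_0$ at cost $n^{1/4}\log n+\omega$. Add the function $\xi$ of Lemma~\ref{lem:mc} with $N=\sqrt n\log n$. The squared error is $O(n^{-1/2}\log n)$, and for small $\kappa$ the cost is $O(N)$. This establishes \eqref{eq:grid}, and hence \eqref{eq:goal}, in all cases.

\paragraph{Step 7: the stochastic error.}
Let $L,S\le n$ and $n>d$. A network in $\mathcal H_n(L,S)$ has at most $4n^3$ possible weight positions. By induction over the layers, changing every weight by at most $\delta$ within the allowed range changes the output by at most $\delta L(2n^{L+1})^L$. Choose the depth and the nonzero positions, and round the weights toward zero. This gives a uniform $1/n$-net of $\mathcal G_n(L,S)$ whose logarithmic cardinality $H_{L,S}$ is at most an absolute constant times $SL^2\log n$.

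Write $A(g)=M(g_0)-M(g)$ and $A_n(g)=M_n(g_0)-M_n(g)$. By \eqref{eq:curv}, $m_{g_0}-m_g$ is bounded and has second moment $O(A(g))$. Bernstein's inequality gives, for each $g$ and $t>0$,
\[
P\{A(g)/2-A_n(g)>C_1t/n\}\le e^{-t},
\]
where $C_1$ depends only on $(\epsilon,\tau)$. Apply this on each net with $t+H_{L,S}+L+S$ in place of $t$, take a union bound, and pass from the nets to the classes by \eqref{eq:curv}. For $\lambda\ge\lambda_0(\epsilon,\tau)$, it follows that
\[
\zeta=\max_{L,S}\ \sup_{g\in\mathcal G_n(L,S)}\{A(g)/2-A_n(g)-\operatorname{pen}(L,S)\}
\]
satisfies $P(\zeta>C_1t/n)\le e^{-t}$. Hence $E\zeta\le C_1/n$.

For $(L,S,g_n^*)$ as in \eqref{eq:goal}, the definition of $\widehat g_n$ gives
\[
A(\widehat g_n)/2\le A_n(g_n^*)+\operatorname{pen}(L,S)+\zeta .
\]
Taking expectations and using \eqref{eq:curv}, we obtain
\[
E\|\widehat g_n-g_0\|^2\lesssim\|g_n^*-g_0\|^2+\frac{SL^2\log n}{n}\lesssim\delta_n^2,
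\]
which proves the theorem. \hfill$\square$

\paragraph{Remark.}
The penalty is needed only for adaptation. Step 7, applied to one class, gives the same bounds for the unpenalized sieve estimator with a sufficiently large fixed $L$ and with $S$ a sufficiently large multiple of $n\delta_n^2/\log n$.

If $0<2\epsilon<g_0<1-2\epsilon$, one may also replace clipping by the link $\epsilon+(1-2\epsilon)/(1+e^{-h})$ of \citet{wz}. To do so, clip $\tilde g$ to $[\epsilon',1-\epsilon']$ for a dyadic $\epsilon'\in(\epsilon,2\epsilon)$. The inverse link is infinitely differentiable there, so \eqref{eq:holder}, applied to a smooth extension with $\gamma=1/\kappa$, approximates it within $O(1/n)$ at cost $\omega$. Composing the two gives \eqref{eq:goal}. Step 7 is unchanged because the link is Lipschitz.

\section{Optimality of the Rate}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $W$ be uniform on $[0,1]^d$. For all $\alpha\ge0$, $\beta>0$ and $R\ge1$, there is $c>0$ such that, for large $n$ and every estimator $\widehat g$,
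\[
\sup_{g_0\in\mathcal M}E\|\widehat g-g_0\|^2\ge cn^{-2/(2+\nu)},\qquad
\sup_{g_0\in\mathcal M_0}E\|\widehat g-g_0\|^2\ge cn^{-2/(2+V_0)}.
\]
Both bounds remain true if all profiles are required to be nondecreasing in time, with values in $[1/4,3/4]$.
\end{thm}

\begin{proof}
We use a variant of Assouad's argument that does not require orthogonality. Suppose that the class contains the functions $g_\vartheta=g_*+\sum_{l=1}^N\vartheta_l\Psi_l$ for $\vartheta\in\{0,1\}^N$, all with values in $[1/4,3/4]$, and that for some $v\lesssim1/n$,
\begin{equation}\label{eq:bessel}
\|\Psi_l\|^2\asymp v,\qquad\Big\|\sum_ly_l\Psi_l\Big\|^2\lesssim v\sum_ly_l^2\quad\text{for all }y\in\mathbb R^N.
\end{equation}
By duality,
\[
\|\widehat g-g_\vartheta\|^2\gtrsim v^{-1}\sum_l\langle\widehat g-g_\vartheta,\Psi_l\rangle^2 .
\]
Changing $\vartheta_l$ moves $\langle g_\vartheta,\Psi_l\rangle$ by $\|\Psi_l\|^2\asymp v$. The two sample distributions have Kullback--Leibler divergence $\mathrm{KL}\le(16/3)n\|\Psi_l\|^2=O(1)$. The error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{tsybakov}. So the expectation of each summand, averaged over $\vartheta$, is $\gtrsim v^2$, and the maximal risk is $\gtrsim Nv$.

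\smallskip
\emph{Oscillations in many directions.} Take real Schwartz functions $\psi$ on $\mathbb R$ and $\chi$ on $\mathbb R^p$, equal to one at the origin, with Fourier transforms supported in $\{1\le|\zeta|\le2\}$ and $[-1,1]^p$, respectively. For large $\mu$, put $h=\mu^{-a/\beta}$. Let $\mathcal B\subset[0,1/(4p)]^p$ be a set of $K$ slopes, separated by at least $3/(\mu h)$ in the maximum norm. For $b\in\mathcal B$, define $\phi_b(x)=b\cdot x$ and
\[
G_b(t,x)=\frac12+c_1\arctan t+c_2\mu^{-a}\sum_{i,m}\vartheta_{b,i,m}\,\psi(\mu t-i)\,\chi(x/h-m),
\]
where $i\in\mathbb Z\cap[\mu/4,\mu/2]$ and $m\in\mathbb Z^p\cap[0,1/(2h)]^p$.

The sums of the absolute values of the integer translates of $\psi$, $\chi$ and their derivatives are bounded. The derivatives of order $l$ of the last term are therefore $O(c_2\mu^{l-a})$ in $t$ and $O(c_2h^{\beta-l})$ in $x$. Since $a\ge1$ and $\psi'$ decays rapidly, its first $t$-derivative is also $O\{c_2/(1+t^2)\}$. Choose $c_1$ small, and then $c_2$ small relative to $c_1$. Each $G_b$ is then an increasing profile with $R=1$ and values in $[1/4,3/4]$, and $\phi_b\in\mathcal C^\beta(1)$.

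Taking $\pi$ uniform on $\mathcal B$ in \eqref{eq:model} gives a family $g_\vartheta$ with $N\asymp K\mu h^{-p}$ and
\[
\Psi_{b,i,m}(z,x)=c_2K^{-1}\mu^{-a}\,\psi\{\mu(z-b\cdot x)-i\}\,\chi(x/h-m).
\]
We verify \eqref{eq:bessel} with $v=K^{-2}\mu^{-2a-1}h^p$. For a small constant $c$, the set where $x/h-m\in[0,c]^p$ and $|\mu(z-b\cdot x)-i|\le c$ lies in the unit cube. Integrating over it gives $\|\Psi_{b,i,m}\|^2\gtrsim v$.

The Fourier transform of $\Psi_{b,i,m}$ is supported in
\[
\{(\zeta,\xi):\ \mu\le|\zeta|\le2\mu,\ |\xi+\zeta b|_\infty\le1/h\}.
\]
These sets are disjoint for different slopes, so functions with different slopes are orthogonal in $L_2(\mathbb R^d)$. For a fixed slope, integrate the Cauchy--Schwarz inequality
\[
\Big(\sum y_l\Psi_l\Big)^2\le\Big(\sum|\Psi_l|\Big)\Big(\sum y_l^2|\Psi_l|\Big),
\]
using $\sum|\Psi_l|\lesssim K^{-1}\mu^{-a}$ and $\int|\Psi_l|\lesssim K^{-1}\mu^{-a-1}h^p$. This proves the upper bounds in \eqref{eq:bessel} on $\mathbb R^d$, and hence on the cube.

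With $\Lambda=\mu^a$, we have
\[
v=K^{-2}\Lambda^{-2-V_0},\qquad Nv\asymp K^{-1}\Lambda^{-2}.
\]
First take $\mathcal B=\{0\}$ and $v\asymp1/n$. This gives the bound $n^{-2/(2+V_0)}$ for $\mathcal M_0$, and therefore for $\mathcal M$.

If $a<\beta$, then $\mu h\to\infty$, and a grid of slopes gives $K\asymp(\mu h)^p=\Lambda^{D-V_0}$. Now $v\asymp1/n$ means $\Lambda^{2D+2-V_0}\asymp n$, and the lower bound is
\[
n^{-(D+2-V_0)/(2D+2-V_0)}.
\]
This equals $n^{-2/(2+\nu)}$ when $V<2$. If $V<2$ and $a\ge\beta$, then $\nu=V_0$, and the first bound suffices.

\smallskip
\emph{A shifted staircase.} The remaining case is $\nu=2\rho/(1+\alpha)>V_0$, which requires $\alpha<1$. Let $1/h$ be a large integer, $\delta=h^\beta$ and $K=\lceil\delta^{-\alpha}\rceil$, so that $K\delta\to0$ as $h\to0$. Let $G(t)$ start at $1/4$, rise linearly by $1/(8K)$ on each interval $[t_l,t_l+\delta]$, where $t_l=1/4+l/(4K)$ and $1\le l\le K$, and be constant elsewhere.

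The increment of $G$ over a length $y\le\delta$ is at most $y/(8K\delta)\le y^\alpha$. Over a length $\delta\le y\le1$ it is at most $(4Ky+2)/(8K)\le y^\alpha$. Thus $G$ is a profile with $R=1$. Since the ramps are separated by much more than $\delta$,
\[
\int_0^1\{G(z-y\delta)-G(z)\}^2\,dz\asymp y^2\delta/K\asymp y^2\delta^{1+\alpha},\qquad0\le y\le1 .
\]
Let $\chi_0$ be a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^p$. For small $c$, the shifts
\[
\phi_\vartheta(x)=c\delta\sum_{m\in\{0,\dots,1/h-1\}^p}\vartheta_m\chi_0(x/h-m)
\]
belong to $\mathcal C^\beta(1)$. The functions $G(z-\phi_\vartheta(x))$ have the required form, with $N=h^{-p}$ disjointly supported perturbations
\[
\Psi_m=G\{z-c\delta\chi_0(x/h-m)\}-G(z)
\]
and $v=h^{p+\beta(1+\alpha)}$. Taking $v\asymp1/n$ gives
\[
Nv\asymp n^{-(1+\alpha)/(1+\alpha+\rho)}=n^{-2/(2+\nu)}.\qedhere
\]
\end{proof}

\end{document}
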